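# Nearest Neighbor Condensation that Preserves Chromatic Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The *chromatic density* of a query point measures how inexact a nearest neighbor search can be before it returns the wrong label. Condensing a training set $\mathsf P\subset\mathbb R^d$ to its $k$ border points leaves the decision boundaries intact, but can destroy the chromatic density. We ask how many internal points must be added so that the chromatic density, capped at 1, drops by at most a constant factor. Such a subset serves all approximation parameters $\epsilon<1$ at once.

We give tight worst-case bounds in every fixed dimension $d\ge2$. Let $\Delta$ be the spread of $\mathsf P$, and let $\Lambda=2+\Delta/k^{1/d}$. Preserving every query takes $\Theta(k\Lambda^{d-1})$ points. If we may give up a small constant fraction of the queries, drawn uniformly from the minimum enclosing ball of $\mathsf P$, it takes $\Theta(k\log^{d/2}\Lambda)$ points. Thus the size $\mathcal O(k\log\Delta)$ of the RSS algorithm is enough for such queries in the plane, but not in higher dimensions. For random queries we also determine the dependence on the loss factor and the failure probability, provided that neither is smaller than about $\Lambda^{-1/4}$.

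**Keywords and phrases** nearest neighbor, condensation, chromatic density, coresets, lower bounds

## 1 Introduction

Let $\mathsf P$ be a training set of $n$ labeled points in $\mathbb R^d$, with at least two classes. The *Nearest Neighbor* (NN) *rule* gives a query $q$ the label of its closest point $\mathsf{NN}(q)\in\mathsf P$. Points of different classes are *enemies*, and the *nearest enemy* $\mathsf{NE}(q)$ is the enemy of $\mathsf{NN}(q)$ closest to $q$. Writing $\mathrm d_{\mathsf{NN}}(q)$ and $\mathrm d_{\mathsf{NE}}(q)$ for their distances from $q$, the *chromatic density* [14] of $q$ is

$$\delta(q,\mathsf P)=\frac{\mathrm d_{\mathsf{NE}}(q)}{\mathrm d_{\mathsf{NN}}(q)}-1 .$$

All $(1+\epsilon)$-approximate nearest neighbors (ANN) of $q$ carry the correct label exactly when $\delta(q,\mathsf P)>\epsilon$.

NN *condensation* replaces $\mathsf P$ by a small subset that classifies in much the same way. A subset can preserve every label and still lower the chromatic density enough to make approximate search useless. This paper determines how many points are needed to prevent that.

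### 1.1 Related work

A point of $\mathsf P$ is a *border point* if it lies, together with an enemy, on the boundary of a ball with no point of $\mathsf P$ in its interior. The other points are *internal*. The $k$ border points determine the decision boundaries [17] and can be found in polynomial time [4, 7]. Smallest subsets with the same boundaries are studied in [16].

Weaker criteria only constrain the training points. A subset is *consistent* if it classifies them all correctly [12]. It is *selective* if for each $p\in\mathsf P$ it contains a point closer to $p$ than $\mathsf{NE}(p)$ [15].

Our starting point is the work of Flores-Velazco [8], who observed that discarding internal points lowers the chromatic density. He proposed the RSS algorithm, which scans $\mathsf P$ by increasing NE distance and keeps $p$ unless a kept point $r$ has $\|p-r\|<\mathrm d_{\mathsf{NE}}(r)$. (In [9] and later papers, the name refers to a different rule.) RSS returns a selective subset of size $\mathcal O(k\log\Delta)$, where $\Delta$ is the spread of $\mathsf P$. He also bounded from below the probability that exact and approximate search on RSS agree, for a query drawn uniformly from the minimum enclosing ball $\mathcal B$ of $\mathsf P$.

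The closest guarantee we know of is due to Flores-Velazco and Mount [10]. For $\alpha\ge1$, they compute a subset $\mathsf R$ satisfying

$$\delta(q,\mathsf R)>\frac{\alpha\,\delta(q,\mathsf P)-2}{\delta(q,\mathsf P)+\alpha+3}$$

for all $q$. Its size is $\mathcal O(\kappa\,\alpha^{\mathrm{ddim}+1}\log\Delta)$, where $\kappa\le k$ counts the nearest enemies of training points and $\mathrm{ddim}$ is the doubling dimension. The same authors give a classification data structure for a prescribed $\epsilon$ [11].

### 1.2 Drawbacks of existing guarantees

The probability bound of [8] does not compare the chromatic density before and after condensation. The bound of [10] does, but it is void when $\delta(q,\mathsf P)\le2/\alpha$. The accuracy of the search must therefore be chosen before condensing, and the size grows polynomially with it. We study a relative guarantee instead.

▶ **Definition 1** (Faithfulness)**.** Let $\mathsf R\subseteq\mathsf P$ and $0<\lambda<1$. We say that $\mathsf R$ *$\lambda$-preserves* a query $q$ if either $\delta(q,\mathsf P)=0$, or $\mathsf R$ gives $q$ the same label as $\mathsf P$ and

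$$\delta(q,\mathsf R)\ge\lambda\min\{1,\delta(q,\mathsf P)\}.$$

- $\mathsf R$ is *$\lambda$-faithful* if it $\lambda$-preserves every $q\in\mathbb R^d$.
- $\mathsf R$ is *$(\lambda,\eta)$-faithful* if it $\lambda$-preserves a uniformly random $q\in\mathcal B$ with probability at least $1-\eta$.

For a preserved query and every $\epsilon<1$, if $(1+\epsilon)$-ANN search is safe on $\mathsf P$, then $(1+\lambda\epsilon)$-ANN search is safe on $\mathsf R$. Some cap on the density is needed, since it is infinite at the training points.

### 1.3 Contributions

Throughout, $d\ge2$ is fixed, and hidden constants may depend on it. We scale $\mathsf P$ to have minimum distance 1 and diameter $\Delta$, and set $\Lambda=2+\Delta/k^{1/d}$. Our results are as follows.

- For fixed $\lambda$, there is always a $\lambda$-faithful subset of size $\mathcal O(k\Lambda^{d-1})$, and this is tight (Theorems 4 and 11). Even when $k=\mathcal O(1)$, it can be necessary to keep all but $\mathcal O(1)$ points.
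- For $\lambda\le0.99$, there is always a $(\lambda,\eta)$-faithful subset of size $\mathcal O(kF)$ that contains the border points (Theorem 8), where

$$F=\eta^{-(d-1)/2}+\eta^{-(d-2)/2}M^{d/2},\qquad M=\lceil\log_{1/\lambda}\Lambda\rceil .\tag{1}$$

- Both terms of (1) are necessary for selective subsets, when $\eta$ is below a constant and $\lambda,\eta$ are at least of order $\Lambda^{-1/4}$ (Theorem 12).
- If queries with density below $\epsilon_0$ are exempt, then $\mathcal O(k\log^{d/2}(1/\epsilon_0))$ points suffice for constant $\lambda$ and $\eta$, whatever the spread (Corollary 9). The bound of [10], which covers all non-exempt queries, is polynomial in $1/\epsilon_0$.
- RSS can reduce the density from $\Omega(1)$ to $\mathcal O(1/\Delta)$ on a constant fraction of $\mathcal B$, even after all border points are added to it (Corollary 13).

The upper bounds allow any number of classes, and the lower bounds use two.

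## 2 Faithful subsets

It is easier to work with squared distances than with ratios. Define the *gain* of a point $r$ at a query $q$ as

$$g(q,r)=\mathrm d_{\mathsf{NE}}(q)^2-\|q-r\|^2,$$

and let $g(q)=g(q,\mathsf{NN}(q))$ be the largest gain. Every point of $\mathsf P$ with positive gain has the label of $\mathsf{NN}(q)$. With $\mathsf{NE}(q)$ at the origin, $g(q,r)=2\langle q,r\rangle-\|r\|^2$, which is affine in $q$.

▶ **Lemma 2.** *Let $\delta(q,\mathsf P)>0$ and $\mathsf R\subseteq\mathsf P$.*

*(a) If some $r\in\mathsf R$ has $g(q,r)\ge\lambda^{1/8}g(q)$, then $\mathsf R$ $\lambda$-preserves $q$.*

*(b) If $\mathsf R$ $\lambda$-preserves $q$ and contains $\mathsf{NE}(q)$, then some $r\in\mathsf R$ has $g(q,r)\ge\lambda g(q)/2$.*

**Proof.** Let $\psi(t)=1-(1+t)^{-2}$, which is increasing and concave. Then $\psi(\delta(q,\mathsf P))=g(q)/\mathrm d_{\mathsf{NE}}(q)^2$. Put $t=\min\{1,\delta(q,\mathsf P)\}$.

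(a) As $r$ has positive gain, the label of $q$ is preserved. Its NE distance cannot decrease, so $\psi(\delta(q,\mathsf R))\ge\lambda^{1/8}\psi(t)$. Since $1/4\le\psi'\le2$ on $[0,1]$,

$$\frac{\psi(t)}{\psi(\lambda t)}\ge1+\frac{(1-\lambda)t/4}{2\lambda t}=\frac{7+1/\lambda}{8}\ge\lambda^{-1/8},$$

where the last step is the AM–GM inequality. Hence $\delta(q,\mathsf R)\ge\lambda t$.

(b) The NE distance is unchanged, so the nearest neighbor $r$ of $q$ in $\mathsf R$ satisfies

$$g(q,r)/\mathrm d_{\mathsf{NE}}(q)^2\ge\psi(\lambda t)\ge\lambda\psi(t)\ge\tfrac34\lambda\,\psi(\delta(q,\mathsf P)).\qquad◀$$

The next lemma adds an estimate of the gain to the pivot operation used in [4, 8].

▶ **Lemma 3.** *Let $\delta(q,\mathsf P)>0$, $p=\mathsf{NN}(q)$, $x=\mathsf{NE}(q)$, and $p\in S\subseteq\mathsf P$. There is a ball with no point of $S$ in its interior, whose boundary contains $x$ and a point $v\in S$ with*

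$$g(q,v)\ge\frac{\|v-x\|^2}{\|p-x\|^2}\,g(q)>0.$$

*In particular, $x$ is a border point.*

**Proof.** Put $x$ at the origin. Let $t$ be the largest number such that $2t\langle q,r\rangle\le\|r\|^2$ for all $r\in S$. Since $g(q,p)>0$, we have $0<t<1$, and equality holds for some $v\neq0$. Take the ball centered at $tq$ through the origin. The estimate follows from $g(q,v)=(1/t-1)\|v\|^2$ and $g(q,p)\le(1/t-1)\|p\|^2$. Having positive gain, $v$ is an enemy of $x$, so the case $S=\mathsf P$ gives the last claim. ◀

## 3 Upper bounds on subset size

### 3.1 Preserving every query

We group points by NE distance, as in the analysis of RSS [8], and keep the surface of each group.

▶ **Theorem 4.** *For fixed $\lambda\in(0,1)$, every training set has a $\lambda$-faithful subset of size $\mathcal O(k\Lambda^{d-1})$ that contains all border points.*

**Proof.** Let $\alpha=\min\{1/2,\,1-\lambda^{1/16}\}$. For each $j\ge0$, split the points with NE distance in $[2^j,2^{j+1})$ into *clusters*, using a grid whose cells have diameter $\alpha2^j$. Call a point $v$ of such a cluster $S$ *exposed* if it lies on the boundary of a ball of radius $2^{j-1}$ with no point of $S$ in its interior. We keep the exposed points and the border points.

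Given $q$ with $\delta(q,\mathsf P)>0$, apply Lemma 3 to the cluster $S$ of $p=\mathsf{NN}(q)$. Both $p$ and $v$ are enemies of $x$, so both are at distance at least $2^j$ from it. The ball of the lemma thus has radius at least $2^{j-1}$, and $v$ is exposed. Moreover $\|v-x\|\ge(1-\alpha)\|p-x\|$, so $g(q,v)\ge\lambda^{1/8}g(q)$. By Lemma 2, $q$ is preserved.

To count the exposed points of $S$, let $n_v$ be the unit vector from $v$ toward the center of its ball. For every $w\in S$,

$$\langle n_v,w-v\rangle\le\|w-v\|^2/2^j\le\|w-v\|/2 .$$

If $n_v$ and $n_w$ are both within $1/4$ of a unit vector $e$, then $|\langle e,w-v\rangle|\le\frac34\|w-v\|$. The projections of $v$ and $w$ onto $e^\perp$ are then at least $1/2$ apart. As $\mathcal O(1)$ choices of $e$ cover all directions, $S$ has $\mathcal O(2^{j(d-1)})$ exposed points.

Each point of level $j$ is within $2^{j+1}$ of a border point, so this level has $\mathcal O(k)$ clusters. It also has $\mathcal O((\Delta/2^j)^d)$ clusters. Using the first bound when $2^j\le\Lambda$ and the second otherwise, the total is $\mathcal O(k\Lambda^{d-1}+\Delta^d/\Lambda)=\mathcal O(k\Lambda^{d-1})$. ◀

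### 3.2 Preserving most queries

We first charge the queries to boxes around border points. The boxes may be arbitrarily oriented and very thin.

▶ **Lemma 5.** *There are $\mathcal O(k)$ boxes, with half-widths at least 1 and total volume $\mathcal O(\Delta^d)$, such that every $q\in\mathcal B$ with $\delta(q,\mathsf P)>0$ lies in a box centered at $\mathsf{NE}(q)$.*

**Proof.** Let $\Gamma$ be a cube circumscribing $\mathcal B$, and fix a border point $x$. For each class $c$, define the polytope

$$H_c=\{q\in\Gamma:\|q-x\|\le\|q-p\|\text{ for all }p\text{ of class }c\}.$$

Let $V=\bigcap_cH_c$ be the Voronoi cell of $x$ within $\Gamma$. For each class $c$ other than that of $x$, let $V_c=\bigcap_{c'\ne c}H_{c'}$, and let $W_x$ be the union of these sets.

The set $W_x$ contains every query of $\Gamma$ whose nearest enemy is $x$. Conversely, if $q\in W_x$ has distinct distances to the points of $\mathsf P$, then $x$ is $\mathsf{NN}(q)$ or $\mathsf{NE}(q)$. Hence $\sum_x\operatorname{vol}W_x\le2\operatorname{vol}\Gamma$.

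The quantitative Helly theorem [3] states that if finitely many convex sets in $\mathbb R^d$ intersect in a set of volume $v>0$, then at most $2d$ of them intersect in a set of volume $\mathcal O(v)$. So there is a set $I$ of at most $2d$ classes such that $V'=\bigcap_{c\in I}H_c$ has volume $\mathcal O(\operatorname{vol}V)$. For $c\notin I$ we have $V_c\subseteq V'$. Thus $W_x$ is covered by at most $2d+1$ convex bodies, each containing $V$ and having volume $\mathcal O(\operatorname{vol}W_x)$.

By John's theorem [13], each body lies in a box whose volume is larger by a constant factor. Doubling its sides lets us center it at $x$. Since $V$ contains an orthant of the ball $B(x,1/2)$, a further constant dilation makes all half-widths at least 1. By Lemma 3, these boxes account for all the queries. ◀

Approximating all linear functions on a bounded point set within error $\rho$ takes $\mathcal O(\rho^{-(d-1)/2})$ points [1, 5, 6]. Better bounds are known for approximating skinny convex bodies [2]. We need the following version, whose proof rescales the classical argument of [5, 6].

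▶ **Lemma 6.** *Let $0<\tau,\rho\le1$, and let $Z\subset[-1,1]^{d-1}\times[-\tau,\tau]$ be finite. There is $Z'\subseteq Z$ of size $\mathcal O(\rho^{-(d-2)/2}+\tau^{1/4}\rho^{-(d-1)/2})$ such that*

$$\max_{z\in Z'}\langle u,z\rangle\ge\max_{z\in Z}\langle u,z\rangle-\rho\qquad\text{for all }u\in[-1,1]^d.$$

**Proof.** Scaling $u\ne0$ up can only increase the error. If $\max_{i<d}|u_i|\le\sqrt\tau\,|u_d|$, let $a=d$. Otherwise, let $a<d$ attain this maximum. Scale $u$ so that $u_a=\pm1$, and treat each of the $2d$ choices of $a$ and $u_a$ separately.

For $i\ne a$ we have bounds $|z_i|\le\alpha_i$ and $|u_i|\le\gamma_i$. If $a=d$, then $(\alpha_i,\gamma_i)=(1,\sqrt\tau)$. If $a<d$, then $(\alpha_d,\gamma_d)=(\tau,1/\sqrt\tau)$ and the other pairs are $(1,1)$. In both cases, one product $\alpha_i\gamma_i$ equals $\sqrt\tau$ and the rest are at most 1.

Let $z(u)\in Z$ maximize $\langle u,z\rangle$, and define $\Phi(u)\in\mathbb R^{d-1}$ by

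$$\Phi_i(u)=u_i\sqrt{\alpha_i/\gamma_i}+z_i(u)\sqrt{\gamma_i/\alpha_i}\qquad(i\ne a).$$

Since $|\Phi_i|\le2\sqrt{\alpha_i\gamma_i}$, the image of $\Phi$ meets $\mathcal O(\rho^{-(d-2)/2}(1+\tau^{1/4}\rho^{-1/2}))$ cells of a grid of side $\sqrt{\rho/d}$. For each such cell, pick one $u'$ mapped to it and keep $z'=z(u')$. If $u$ is mapped to the same cell and $z=z(u)$, then

$$\langle u,z-z'\rangle\le\langle u-u',z-z'\rangle=\sum_{i\ne a}(u_i-u_i')(z_i-z_i')\le\tfrac14\|\Phi(u)-\Phi(u')\|^2\le\rho.\qquad◀$$

Inside a box, we group the gain functions by slope. Applying the classical bound to each group would give the exponent $(d+1)/2$ on $M$. However, the constant term of a gain function is determined by its gradient. This makes steep gain functions almost independent of one coordinate, and shallow ones almost homogeneous. Lemma 6 exploits both cases.

▶ **Lemma 7.** *Let $\lambda\le0.99$ and $0<\eta<1$. Let $X$ be a box centered at $x\in\mathsf P$ with half-widths $w_1\le\dots\le w_d$, and let $m=\lceil\log_{1/\lambda}(2+w_d)\rceil$. There is a set $\mathsf R_X\subseteq\mathsf P$ of size*

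$$\mathcal O\big(\eta^{-(d-1)/2}+\eta^{-(d-2)/2}m^{d/2}\big)$$

*such that, outside a set of volume $\eta\operatorname{vol}X$, every $q\in X$ with $\mathsf{NE}(q)=x$ and $g(q)>0$ has some $r\in\mathsf R_X$ with $g(q,r)\ge\lambda^{1/8}g(q)$.*

**Proof.** Put $x$ at the origin, align the axes with $X$, and write $q=(w_1y_1,\dots,w_dy_d)$ with $y\in[-1,1]^d$. When $\mathsf{NE}(q)=x$, the gain of $p$ is

$$\ell_p(y)=\sum_{i=1}^da_iy_i-a_0,\qquad a_i=2w_ip_i,\quad a_0=\|p\|^2 .$$

Let $A=A(p)=\max_{i\ge1}|a_i|$. Discard $p$ unless $\ell_p$ is positive somewhere on the cube. The remaining points satisfy $1\le a_0<dA\le2dw_d\|p\|$, and hence $1/d<A\le4dw_d^2$. With $t=A/w_1^2$, we obtain the two key inequalities

$$\Big(\frac{a_1}{A}\Big)^2\le\frac{4w_1^2a_0}{A^2}\le\frac{4d}{t},\qquad\qquad\frac{a_0}{A}=\sum_{i=1}^d\frac{a_i^2}{4w_i^2A}\le\frac{dt}{4}.\tag{2}$$

*Groups.* Let $\beta=\lambda^{-1/16}$, which is at least $\beta_0=0.99^{-1/16}>1$. Group the points by $j=\lfloor\log_\beta t\rfloor$, by an index $b\ge1$ with $|a_b|=A$, and by the sign $\sigma$ of $a_b$. There are $\mathcal O(m)$ groups, at most $2d$ for each $j$. Within a group,

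$$f_p(y):=\ell_p(y)/A(p)=\sigma y_b+\langle z_p,u(y)\rangle,$$

where $z_p=(a_i/A)_{0\le i\le d,\,i\ne b}\in[-d,d]^d$ and $u(y)=(-1,(y_i)_{i\ne b})\in[-1,1]^d$.

Let $\tau_j=\beta_0^{-|j|/2}$. By (2), one coordinate of $z_p$ is $\mathcal O(\tau_j)$ throughout the group:

- If $j<0$, it is $a_0/A$.
- If $j\ge0$ and $b\ne1$, it is $a_1/A$.
- If $j\ge0$ and $b=1$, then $t\le4d$. So $\tau_j=\Omega(1)$, and any coordinate will do.

*Selection.* For a small constant $c>0$, set

$$\rho_j=c\,\eta\,\big(1/m+\tau_j^{1/(2d)}\big).$$

Let $f=\max_pf_p$ over the group. After scaling the $z_p$ by a constant, Lemma 6 selects points of the group whose maximum is at least $f-\rho_j$ on the whole cube. Their number is

$$\mathcal O\big(\rho_j^{-(d-2)/2}+\tau_j^{1/4}\rho_j^{-(d-1)/2}\big)=\mathcal O\big((m/\eta)^{(d-2)/2}+\tau_j^{1/(4d)}\eta^{-(d-1)/2}\big).$$

Let $\mathsf R_X$ be the union over all groups. The size bound follows because the $\tau_j$ decay geometrically in $|j|$.

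*Correctness.* Call $y$ *exceptional* if $0<f(y)<\rho_j/(1-1/\beta)$ for some group. As $f$ has slope $\pm1$ in $y_b$, each group contributes an $\mathcal O(\rho_j)$ fraction of the cube. For small $c$, these fractions add up to at most $\eta$.

Suppose $y$ is not exceptional, and consider the group of $p=\mathsf{NN}(q)$. Then $f(y)\ge f_p(y)>0$, so some selected $r$ has $f_r(y)\ge f(y)-\rho_j\ge f(y)/\beta$. Since $A(r)\ge A(p)/\beta$, we get $\ell_r(y)\ge\ell_p(y)/\beta^2=\lambda^{1/8}g(q)$. ◀

▶ **Theorem 8.** *For $0<\lambda\le0.99$ and $0<\eta<1$, every training set has a $(\lambda,\eta)$-faithful subset of size $\mathcal O(kF)$ that contains all border points, with $F$ as in (1). The hidden constant depends only on $d$.*

**Proof.** Apply Lemma 7 to each box of Lemma 5, with $\eta$ divided by a large constant, and add the border points. The boxes have total volume $\mathcal O(\operatorname{vol}\mathcal B)$, so the union is $(\lambda,\eta)$-faithful by Lemma 2.

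For a box $X$, let $\xi_X=w_d/\Lambda^d$. All half-widths are at least 1, so $w_d\le\operatorname{vol}X$, and $\sum_X\xi_X=\mathcal O(\Delta^d/\Lambda^d)=\mathcal O(k)$. From $2+w_d\le\Lambda^d(1+\xi_X)$ we get $m=\mathcal O(M\log(2+\xi_X))$, and hence $m^{d/2}=\mathcal O(M^{d/2}(1+\xi_X))$. Summing over the $\mathcal O(k)$ boxes gives the bound. ◀

The construction takes time polynomial in $n$, $\log\Delta$ and $1/\eta$ on a real RAM. The set $I$ in Lemma 5 can be found by exhaustive search, and in Lemma 6 it suffices to consider directions on a grid of spacing $\Theta(\rho)$.

▶ **Corollary 9.** *Let $0<\epsilon_0\le1/2$. If queries with $\delta(q,\mathsf P)<\epsilon_0$ count as preserved, then Theorem 8 also holds with $M=\lceil\log_{1/\lambda}(1/\epsilon_0)\rceil$.*

**Proof.** In Lemma 7, also give up the $\eta$ fraction of queries with $|y_d|<\eta$. Every remaining query of density at least $\epsilon_0$ has $g(q)=\Omega(\epsilon_0\eta^2w_d^2)$. Since $g(q)\le dA(\mathsf{NN}(q))$ and $A\le4dw_d^2$, only $\mathcal O(m)$ groups matter, where now $m=M+\lceil\log(1/\eta)\rceil$. The extra term $\eta^{-(d-2)/2}\log^{d/2}(1/\eta)$ is $\mathcal O(\eta^{-(d-1)/2})$. ◀

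## 4 The necessity of internal points

All our lower bounds repeat a small configuration. A *gadget of radius $D$* consists of one blue point at the origin and red points in $B(0,D)$, with minimum distance $\Theta(1)$. The Voronoi cell of the origin must lie in $B(0,D)$ and meet $\mathcal O(1)$ other cells.

Given an integer $s\ge1$, split a cube of side $4sD$ into $s^d$ equal cubes, and center a copy of the gadget in each. Add red points at the corners of the large cube.

▶ **Observation 10.** *This training set has $k=\Theta(s^d)$ and $\Lambda=\Theta(D)$. The ball $\mathcal B$ has volume $\mathcal O(s^dD^d)$ and contains $B(x,D)$ for every blue point $x$. A query in $B(x,D)$ is closer to $x$ than to any point outside the copy of $x$. Every selective subset, and every $\lambda$-faithful subset, contains all blue points.*

**Proof.** Points outside the copy of $x$ are farther than $2D$ from $x$. So the cell of $x$ and its neighbors are the same as in the gadget, which gives all but the last claim.

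The only point closer to $x$ than its nearest enemy is $x$ itself, so selective subsets contain $x$. If a $\lambda$-faithful subset omitted $x$, then $x$ would lie in the cell of another blue point $x'$, and so would the segment $xx'$. But the point of this segment at distance $2D$ from $x$ lies in no blue cell of $\mathsf P$, so it would not be preserved. ◀

### 4.1 Preserving every query

We place red points just outside an empty sphere through the blue point, at rapidly increasing distances from that sphere. As in [7], inversion turns spheres through the blue point into hyperplanes.

▶ **Theorem 11.** *Fix $\lambda\in(0,1)$. For every $s\ge1$ and all sufficiently large $D$, there is a two-class training set with $k=\Theta(s^d)$ and $\Lambda=\Theta(D)$ in which every $\lambda$-faithful subset has $\Omega(k\Lambda^{d-1})$ points.*

**Proof.** Let $N=\lfloor D/2\rfloor$, and let $K$ be a large constant depending on $d$ and $\lambda$. We first construct points $t_1,\dots,t_\nu$, affine functions $\varphi_1,\dots,\varphi_\nu$, and a set $T$ of $\mathcal O(1)$ points, all in $\mathbb R^{d-1}$. They have the following properties, with constants independent of $K$.

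1. We have $\nu=\Omega(N^{d-1})$ and $\|t_i\|\le3$, and the $t_i$ are at least $1/N$ apart.
2. We have $\varphi_i(t_i)=1$, and $\varphi_i(t_j)\le0$ for $j<i$.
3. The points of $T$ have norms and mutual distances $\Theta(KN)$, and their convex hull contains $B(0,4)$.
4. For all $b\in T$, we have $|\varphi_i(b)|=\mathcal O(\|b\|^2/K)$.

For $d=2$, take $t_i=i/N$ for $1\le i\le N$, $\varphi_i(t)=1+N(t-t_i)$, and $T=\{\pm KN\}$.

For $d\ge3$, write $\mathbb R^{d-1}=\mathbb R\times\mathbb R^{d-2}$. Let $U$ be a set of $\Omega(N^{d-3})$ unit vectors in $\mathbb R^{d-2}$ at mutual distance at least $2/N$. For $0\le j<N^2$ and $u\in U$, put $r_j=1+j/N^2$ and

$$t_{j,u}=\Big(\frac{j\bmod N}{N},\ r_ju\Big),\qquad\varphi_{j,u}(a,v)=1+N^2\big(\langle u,v\rangle-r_j\big).$$

Order these by $j$, breaking ties arbitrarily. Property 2 holds because distinct radii differ by at least $1/N^2$, and distinct $u,u'$ have $\langle u,u'\rangle\le1-2/N^2$. For property 1, points with different $j$ differ by at least $1/N$ in their first coordinate or in their radius. Finally, let $T=\{(\pm iKN,\,4d\,e_i)\}$, where $e_1,\dots,e_{2d-4}$ are the signed coordinate vectors of $\mathbb R^{d-2}$. This gives property 3, and property 4 follows from $|\varphi_{j,u}(b)|=\mathcal O(N^2)$.

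*The gadget.* Let $h_i=\theta^{\nu+1-i}$ for a sufficiently small $\theta>0$. Let $Y\subset\mathbb R^d$ consist of

- the points $(b,1)$ for $b\in T$, and the point $(0,-1)$;
- the points $y_i=(t_i,1-h_i)$.

The red points are the inverses $y^*=y/\|y\|^2$ of the points of $Y$, and they lie in $B(0,2)$. Since $\|y^*-z^*\|=\|y-z\|/(\|y\|\|z\|)$, properties 1 and 3 show that the minimum distance, including the origin, is $\Theta(1/N)$ for fixed $K$. Moreover,

$$\|q\|^2-\|q-y^*\|^2=\frac{2\langle q,y\rangle-1}{\|y\|^2}.\tag{3}$$

So the cell of the origin is $\{q:2\langle q,y\rangle\le1\text{ for all }y\in Y\}$. The points of the first kind span a pyramid that contains $B(0,1/2)$ and has every $y_i$ in its interior. Therefore the cell lies in $B(0,1)$, and every $y_i^*$ is internal. Scaling by $N$ gives a gadget of radius $D$. We continue in unscaled coordinates.

*The queries.* For $(t,z)\in\mathbb R^{d-1}\times\mathbb R$, let $G_i(t,z)=z-1+2h_i\varphi_i(t)$. Define $c_i$ and $q_i$ by $G_i(y)=c_i(2\langle q_i,y\rangle-1)$. As $\theta\to0$, we have $c_i\to1$ and $q_i\to(0,1/2)$.

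Now $G_i(y_j)=-h_j+2h_i\varphi_i(t_j)$. This equals $h_i$ for $j=i$. It is negative for $j<i$ by property 2, and for $j>i$ because $h_i\le\theta h_j$. Also $G_i(0,-1)<0$.

By (3), the nearest enemy of $q_i$ is the origin, and $y_i^*$ has gain at least $h_i/(10c_i)$. The only other points that can have positive gain are the $(b,1)^*$, whose gain is $\mathcal O(h_i/(Kc_i))$ by property 4. For large $K$, this is below $\lambda g(q_i)/2$. By Lemma 2(b) and Observation 10, a $\lambda$-faithful subset contains every $y_i^*$ in every copy. ◀

For $s=1$, this training set has $\mathcal O(1)$ border points, yet only $\mathcal O(1)$ points can be removed.

### 4.2 Preserving most queries

The next bound applies to every selective subset, and so to every subset that contains the border points.

▶ **Theorem 12.** *There is a constant $\eta_0>0$ such that the following holds for every $s\ge1$ and all sufficiently large $D$. If $D^{-1/4}\le\lambda\le0.99$ and $D^{-1/4}\le\eta\le\eta_0$, then there is a two-class training set with $k=\Theta(s^d)$ and $\Lambda=\Theta(D)$ in which every selective $(\lambda,\eta)$-faithful subset has $\Omega(kF)$ points. All constants depend only on $d$.*

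**Proof.** We give one gadget for each term of (1), and use the one for the larger term. Both contain the $2d$ signed coordinate vectors as red points, and all other red points have norm greater than $\sqrt d$. The cell of the origin is therefore $[-\frac12,\frac12]^d$, and the other red points are internal. When $\mathsf{NE}(q)$ is the origin, the coordinate vectors have gain at most $2\|q\|$.

Call a region $Q_p\subseteq B(0,D)$ *private* to a red point $p$ if, at every $q\in Q_p$, the gain of $p$ is positive and all other gains are below $\lambda g(q,p)/2$. Private regions of different points are disjoint. By Lemma 2(b) and Observation 10, a selective subset that omits $p$ fails on all of $Q_p$.

Suppose that $\nu$ points of the gadget each have a private region of volume $\Omega(C\eta D^d/\nu)$, where the hidden constant is independent of $C$. Each omitted point then adds $\Omega(C\eta/(\nu s^d))$ to the failure probability. For a large constant $C$, at least half of the $\nu s^d$ points must be kept, which gives the bound $\Omega(k\nu)$. We fix such a $C\ge1$ and set $\eta_0=1/(Cd)$.

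The private regions are built from caps. For $0<h\le1$, $1\le r\le2$ and a unit vector $u\in\mathbb R^e$, let

$$\operatorname{cap}(u,r)=\{y\in\mathbb R^e:\langle u,y\rangle\ge r+h/2,\ \|y\|\le r+h\}.$$

This set has volume $\Omega(h^{(e+1)/2})$. Let $U_e$ be a set of $\Omega(h^{-(e-1)/2})$ unit vectors at mutual distance at least $3\sqrt h$. Then

$$\langle u',y\rangle\le r\qquad\text{for distinct }u,u'\in U_e\text{ and }y\in\operatorname{cap}(u,r),\tag{4}$$

since otherwise both $u$ and $u'$ would be within $\sqrt{2h}$ of $y/\|y\|$.

*First gadget.* Let $h=C\eta$. For each $u\in U_d$, add the red point $Du$, with region $\frac D2\operatorname{cap}(u,1)$.

At $q=Dy/2$, the gain of $Du'$ is $D^2(\langle u',y\rangle-1)$. In the region of $Du$, this is at least $D^2h/2$ for $u'=u$, and at most 0 otherwise by (4). The coordinate vectors have gain at most $2D$. Since $\lambda hD\ge\sqrt D>8$, the regions are private. There are $\nu=\Omega(h^{-(d-1)/2})$ of them, each of volume $\Omega(D^dh^{(d+1)/2})=\Omega(C\eta D^d/\nu)$. This gives the first term.

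*Second gadget.* Let $K=32/\lambda$ and $L=\lceil c\log_{1/\lambda}D\rceil$. Since $\log K=\mathcal O(\log(1/\lambda))$, we can choose the constant $c>0$ so that $K^L\le KD^{1/8}\le32D^{3/8}$. Note that $L=\Theta(M)$. Let $h=C\eta/L$. Then $Dh^2=\Omega(\sqrt D/\log^2D)$, so for large $D$,

$$80K^L\le Dh^2.\tag{5}$$

For $1\le j\le L$ and $u\in U_{d-1}$, put $r_j=1+jh\in[1,2]$. Add the red point and region

$$p_{j,u}=\frac{K^j}{h}(-r_j,\,u),\qquad Q_{j,u}=\big\{t\,(1,y):\ D/8\le t\le D/4,\ y\in\operatorname{cap}(u,r_j)\big\}.$$

These points are at least 1 apart, and their norms lie in $(\sqrt d,D]$ by $h\le1/d$ and (5). The regions lie in $B(0,D)$. At $q=t(1,y)\in Q_{j,u}$,

$$g(q,p_{i,u'})=\frac{2tK^i}{h}\big(\langle u',y\rangle-r_i\big)-\|p_{i,u'}\|^2 .$$

We compare the gains case by case.

- The gain of $p_{j,u}$ is at least $tK^j-5K^{2j}/h^2\ge tK^j/2$, by (5).
- For $i=j$ and $u'\ne u$, the gain is negative by (4).
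- For $i>j$, the gain is negative because $\|y\|\le r_i$.
- For $i<j$, the gain is at most $2tK^i(j-i+1)\le4tK^{j-1}$.
- The coordinate vectors have gain at most $2\|q\|\le7t$.

Every other gain is thus at most $14/K<\lambda/2$ times that of $p_{j,u}$, so the regions are private. Their number is

$$\nu=\Omega\big(Lh^{-(d-2)/2}\big)=\Omega\big(\eta^{-(d-2)/2}M^{d/2}\big),$$

and each has volume $\Omega(D^dh^{d/2})=\Omega(D^dLh/\nu)=\Omega(C\eta D^d/\nu)$. This gives the second term. ◀

Selectivity was used only to force the blue points into the subset. If each blue point receives its own label, the same bound holds for all consistent subsets.

For constant $\lambda$ and small constant $\eta$, Theorems 8 and 12 give $\Theta(k\log^{d/2}\Lambda)$. In particular, when $d\ge3$, no algorithm that returns selective subsets of size $\mathcal O(k\log\Delta)$ is $(\lambda,\eta)$-faithful on all inputs. In the plane that size suffices, but RSS can choose the wrong points.

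▶ **Corollary 13.** *For every $d\ge2$, there are training sets with $k=\mathcal O(1)$ and arbitrarily large spread with the following property. If $\mathsf R$ consists of RSS and all border points, then a constant fraction of the queries in $\mathcal B$ have $\delta(q,\mathsf P)=\Omega(1)$ and $\delta(q,\mathsf R)=\mathcal O(1/\Delta)$.*

**Proof.** Take the first gadget with $s=1$ and $h$ a small constant, so that $\Delta=\Theta(D)$. All the points $Du$ have NE distance $D$, so those selected by RSS are at least $D$ apart. Their number is bounded independently of $h$. Hence, for small enough $h$, some point $Du$ is omitted.

Its region covers a constant fraction of $\mathcal B$. There, $\mathrm d_{\mathsf{NE}}(q)=\Theta(D)$ and $g(q)\ge D^2h/2$, whereas every gain in $\mathsf R$ is at most $2D$. ◀

By contrast, for any fixed $c,\eta>0$ and large $\Delta$, Theorem 8 gives a $(\Delta^{-c},\eta)$-faithful subset with only $\mathcal O(k)$ points. We leave open the optimal size when $\lambda$ or $\eta$ is much smaller than $\Lambda^{-1/4}$.
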